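# The gain margin of output-based receding horizon control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an error in the actuator gain can be before the output-based receding horizon control of Azmi and Rodrigues ceases to be uniformly exponentially stabilizing. Let $T$ be the prediction horizon and $\omega$ the uniform growth rate of the free dynamics. Consider a scalar parabolic equation in a box, with bounded time-dependent reaction and convection coefficients and a suitably tuned chessboard of actuators and sensors. As the board is refined, the set of tolerated constant relative errors converges to the interval $|\varepsilon|<e^{-\omega T}$. If $\omega>0$, a momentum term raises this margin to $1/\cosh(\omega T)$, which is optimal among linear compensators that fix their input for a time $T$. If instead the actuators, sensors and tuning are fixed and $\omega>0$, the margin against time-dependent errors is $e^{-\omega T+o(T)}$, so long horizons are harmful. We also give a heat equation for which the algorithm can be tuned to be a stable compensator with any margin below $1$, while every linear time-invariant stabilizer is unstable and has margin at most $1/3$.

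## 1. Introduction

We study nonautonomous parabolic-like control systems
$$\dot y+Ay+A_{\rm rc}y=(1+\varepsilon)Bu,\qquad w=\mathcal Zy, \tag{1.1}$$
with input $u(t)\in\mathbb R^M$ and output $w(t)\in\mathbb R^S$. Here $\varepsilon$ is a relative error in the strength of the actuators, unknown to the controller.

For $\varepsilon=0$, Azmi and Rodrigues [1] stabilize (1.1) by an output-based receding horizon control (ORHC). An observer estimates the state, and an optimal control problem with horizon $T$ is solved from this estimate. The computed input is then applied until the time at which the predicted norm is smallest. They prove stability for large enough $T$.

We ask which errors $\varepsilon$ this algorithm tolerates, and whether a longer horizon helps. Because of the minimal-norm rule, the answer is governed by $T$ and by the growth rate $\omega$ of the *uncontrolled* equation.

### 1.1. Main contributions

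We work under the stabilizability and detectability assumptions of [1]. Stability is always uniform in the starting time.

- **The exact margin** (Theorem 3.10). Fix any $T$, and let the observer and the optimal trajectories decay faster and faster, in the sense of Definition 3.3. If the free dynamics is exponentially separated, the closed-loop growth rate for a constant error $\varepsilon\ne0$ converges to
$$\omega+T^{-1}\log|\varepsilon|.$$
The hypotheses hold for scalar parabolic equations in a box with refined and suitably tuned chessboards, with no structure imposed on the time dependence (Theorem 4.2).

- **Long horizons** (Theorem 3.11). For fixed actuators, sensors and tuning, and $\omega>0$, the margin against time-dependent errors is $e^{-\omega T+o(T)}$. If the free dynamics is also time-periodic and exponentially separated, any fixed error $\varepsilon\neq0$ makes the closed-loop growth rate tend to $\omega$ as $T\to\infty$.

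- **The best margin** (Theorem 3.13). For $\omega>0$, no linear compensator that fixes its input for a time $T$ has margin above $1/\cosh(\omega T)$. In the limit of the first item, ORHC with a momentum term approaches this value.

- **Stability of the compensator** (Theorem 3.12). For long horizons or fast tunings, the ORHC compensator is itself stable. Theorem 4.3 gives a heat equation for which linear time-invariant stabilizers can match neither this property nor the margin of ORHC.

### 1.2. Some related literature

The stability results in [1], and in the sequel [2] which keeps the minimal-norm rule, concern an exact model. Robustness is mentioned as future work in [1, Sect. 6.3]. For discrete-time schemes, Grüne and Palma [9] estimate the effect of perturbations when a computed input is applied over several steps.

Gain margins are classical for finite-dimensional time-invariant plants. Observer-based optimal regulators have no guaranteed margin [6]. Unstable zeros limit the margin of all time-invariant compensators [16], and can force those compensators to be unstable [20]. Specially designed periodic compensators overcome the limit on the margin [13, 8, 18, 19]. The closest work to ours is that of Yan, Anderson and Bitmead [18], who analyze the effect of the sampling period. Stable compensators for finite-dimensional time-varying plants are constructed in [12].

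The results here concern infinite-dimensional plants with general time dependence. Except for Theorem 3.13, they concern the algorithm of [1] as it stands, whose sampling times depend on the state. We know of no earlier exact gain margin in this setting.

We borrow several ideas. Lemma 3.5 uses Datko's argument [5]. The choice of signs in Theorem 3.11 is in the spirit of the scalar bounds in [3, 15]. The momentum term is Polyak's [14], and its link with gain margins is known in optimization [17].

### 1.3. Contents

Section 2 recalls the algorithm. Section 3 contains the assumptions and the abstract results. Section 4 applies them to concrete equations, and Section 5 gives concluding remarks.

## 2. Output based receding horizon control with an uncertain gain

### 2.1. The free dynamics

Let $V\subset H=H'\subset V'$ be real separable Hilbert spaces. We write $|\cdot|$ for Hilbert norms, with a subscript only for $V$, and $\|\cdot\|$ for operator norms. Put $\mathcal A(t)=-A-A_{\rm rc}(t)$ and let $U(t,s)$ be its evolution operator in $H$. Define
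$$\omega=\inf\Big\{\alpha\in\mathbb R:\ N_\alpha:=\sup_{t\ge s\ge0}e^{-\alpha(t-s)}\|U(t,s)\|<\infty\Big\},\qquad \Gamma(T)=\sup_{0\le t-s\le T}\|U(t,s)\|.$$

### 2.2. The algorithm

The controller uses the nominal model. Its observer is
$$\dot{\widehat y}=\mathcal A\widehat y+Bu+\mathfrak I(\mathcal Z\widehat y-w). \tag{2.1}$$
The *optimal pair* $(y^*,u^*)$ from $v\in H$ on $(s,s+T)$ is the unique minimizer of
$$\int_s^{s+T}\big(|Qy|^2+|u|^2\big)\,dt\quad\text{subject to}\quad \dot y=\mathcal Ay+Bu,\quad y(s)=v .$$

Fix $T\ge\tau>0$. Started at $t_0=s\ge0$, the algorithm [1, Alg. 1] repeats the following steps.

1. Set $x_n=\widehat y(t_n)$.
2. Compute the optimal pair $(y_n^*,u_n^*)$ from $x_n$ on $(t_n,t_n+T)$.
3. Let $t_{n+1}$ be the largest minimizer of $|y_n^*|$ in $[t_n+\tau,t_n+T]$.
4. Use $u=u_n^*$ in (1.1) and (2.1) on $(t_n,t_{n+1})$.

For a constant or bounded measurable $\varepsilon$, let $\Lambda(\varepsilon)$ be the infimum of the $\alpha$ for which there is a $\varrho$ with
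$$|y(t)|+|\widehat y(t)|\le\varrho\, e^{\alpha(t-s)}\big(|y(s)|+|\widehat y(s)|\big)$$
for all starting times $s$, all initial data and all $t\ge s$. We call $\varepsilon$ *tolerated* if $\Lambda(\varepsilon)<0$.

We use the notation
$$\ell_n=t_{n+1}-t_n,\qquad U_n=U(t_{n+1},t_n),\qquad z=\widehat y-y,\qquad y_n=y(t_n),\qquad z_n=z(t_n).$$

### 2.3. Theoretical strategy

The estimation error satisfies
$$\dot z=(\mathcal A+\mathfrak I\mathcal Z)z-\varepsilon Bu, \tag{2.2}$$
so the separation principle used in [1] is lost when $\varepsilon\ne0$. We show that step 3 always selects a time close to the end of the horizon. By then the input has died out and the observer has recovered. In suitable coordinates, one cycle of the loop is therefore the map $-\varepsilon U_n$, plus a remainder that is small independently of the size of $U_n$.

## 3. Gain margin of the ORHC input

### 3.1. Assumptions

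The first assumption is in force throughout.

**Assumption 3.1.** The inclusion $V\subset H$ is dense and compact. The operator $A\in\mathcal L(V,V')$ is symmetric, with $\langle Av,v\rangle=|v|_V^2$. Moreover, $A_{\rm rc}\in L^\infty(\mathbb R_+,\mathcal L(H,V')+\mathcal L(V,H))$.

It follows that there is $\omega_0\ge0$ with
$$\langle\mathcal A(t)v,v\rangle\le\omega_0|v|^2-\tfrac12|v|_V^2,\qquad \|U(t,s)\|\le e^{\omega_0(t-s)}. \tag{3.1}$$

**Definition 3.2.** A *design* consists of operators $B\in\mathcal L(\mathbb R^M,H)$, $\mathcal Z\in\mathcal L(V,\mathbb R^S)$, $Q\in\mathcal L(V,H_Q)$ and $\mathfrak I\in L^\infty(\mathbb R_+,\mathcal L(\mathbb R^S,H))$, where $H_Q$ is a Hilbert space. We require that
$$\mathcal A+\mathfrak I\mathcal Z,\qquad \mathcal A+BK,\qquad \mathcal A+GQ$$
be uniformly exponentially stable for some $K\in L^\infty(\mathbb R_+,\mathcal L(V,\mathbb R^M))$ and $G\in L^\infty(\mathbb R_+,\mathcal L(H_Q,H))$.

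These are the assumptions of [1, Sect. 3.2], taken uniformly in the initial time. Let $Z(t,s)$ be the evolution operator of $\mathcal A+\mathfrak I\mathcal Z$.

**Definition 3.3.** A design has *decay constants* $C\ge1$ and $\mu>0$ if, for all $s$, $T$, $v$ and all $t\in[s,s+T]$,
$$\|Z(t,s)\|\le Ce^{-\mu(t-s)},\qquad |y^*(t)|\le Ce^{-\mu(t-s)}|v|,\qquad \int_s^{s+T}e^{\mu(\sigma-s)}|Bu^*(\sigma)|\,d\sigma\le C|v|. \tag{3.2}$$
We then put
$$D=\mu^{-1}\log C,\qquad \eta=C^3e^{-\mu T}.$$
A sequence of designs is *rapid* if it has decay constants with $\mu_k\to\infty$ and $D_k\to0$.

Thus $\eta\to0$ in two situations: for a fixed design as $T\to\infty$, and for fixed $T$ along a rapid sequence. Note that $\eta<1$ implies $D<T/3$.

The last assumption is used only where stated. It holds for scalar parabolic equations; see Section 4.

**Assumption 3.4** (exponential separation). There are a solution $\varphi(t)=U(t,0)\varphi(0)$, closed subspaces $F(t)\not\ni\varphi(t)$ of codimension one with $U(t,s)F(s)\subset F(t)$, and constants $L,\beta>0$ such that
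$$|U(t,s)v|\le Le^{-\beta(t-s)}\rho(t,s)|v|\quad\text{for }v\in F(s),\ t\ge s\ge0,\qquad \rho(t,s):=\frac{|\varphi(t)|}{|\varphi(s)|}.$$

### 3.2. Auxiliary results

**Lemma 3.5.** *Every design has decay constants. Moreover, the optimal cost is at most $c_1|v|^2$, with $c_1$ independent of $s$ and $T$.*

*Proof.* All constants below are independent of $s$ and $T$. Put
$$E(t)=\int_t^{s+T}\big(|Qy^*|^2+|u^*|^2\big)\,d\sigma. \tag{3.3}$$
The restriction of an optimal pair to $(t,s+T)$ is optimal. Compare it with the feedback $u=Ky$. By exponential stability and (3.1), the state of that feedback satisfies $\int_t^\infty|y|_V^2\le c|y(t)|^2$. Hence $E(t)\le c_1|y^*(t)|^2$.

Next write $\dot y^*=(\mathcal A+GQ)y^*+Bu^*-GQy^*$. Duhamel's formula, the convolution inequality and the bound on $E$ give
$$\sup_{[t,s+T]}|y^*|^2+\int_t^{s+T}|y^*|^2\le c_2|y^*(t)|^2.$$
For $t\le t'\le s+T$ it follows that
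$$(t'-t)|y^*(t')|^2\le c_2\int_t^{t'}|y^*|^2\le c_2^2|y^*(t)|^2 .$$
So the norm is halved over every interval of length $4c_2^2$. For small enough $\mu>0$ we obtain
$$|y^*(t)|+E(t)^{1/2}\le c_3e^{-2\mu(t-s)}|v|.$$
This proves the second inequality in (3.2). The third follows by applying the Cauchy–Schwarz inequality on unit intervals and summing. The first holds by Definition 3.2, after adjusting $C$ and $\mu$. ∎

The next lemma locates the times chosen in step 3.

**Lemma 3.6.** *Whatever the states $x_n$ are, we have $T-D\le\ell_n\le T$ and*
$$|y_n^*(t_{n+1})|\le\eta|x_n|,\qquad \|Z(t_{n+1},t_n)\|\le\eta,\qquad \int_{t_n}^{t_{n+1}}|Z(t_{n+1},\sigma)Bu(\sigma)|\,d\sigma\le\eta|x_n|. \tag{3.4}$$

*Proof.* By minimality, and by (3.2) applied to the restricted optimal pair,
$$|y_n^*(t_{n+1})|\le|y_n^*(t_n+T)|\le Ce^{-\mu(T-\ell_n)}|y_n^*(t_{n+1})|.$$
If $y_n^*(t_{n+1})\ne0$, this gives $T-\ell_n\le D$. Otherwise $t_n+T$ is also a minimizer, and $\ell_n=T$. Now (3.4) follows from (3.2), because $C^2e^{-\mu\ell_n}\le\eta$. ∎

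From (2.2), (3.4) and Duhamel's formula we obtain
$$|z_{n+1}|\le\eta\big(|z_n|+\|\varepsilon\|_\infty|x_n|\big), \tag{3.5}$$
$$y_{n+1}=y_n^*(t_{n+1})-U_nz_n+\int_{t_n}^{t_{n+1}}\varepsilon(\sigma)U(t_{n+1},\sigma)Bu(\sigma)\,d\sigma. \tag{3.6}$$
On $[t_n,t_{n+1}]$, the quantity $|y|+|z|$ is bounded by a fixed multiple of $|y_n|+|z_n|+|x_n|$. Upper bounds for $\Lambda$ can therefore be checked at the times $t_n$.

**Lemma 3.7.** *If $\eta\le1/8$, every measurable $\varepsilon$ with $\|\varepsilon\|_\infty\le1/(8C\Gamma(T))$ is tolerated.*

*Proof.* Write $\Gamma=\Gamma(T)\ge1$. By (3.2), (3.5) and (3.6),
$$|y_{n+1}|\le\tfrac14|x_n|+\Gamma|z_n|,\qquad \Gamma|z_{n+1}|\le\tfrac1{64}|x_n|+\tfrac18\Gamma|z_n|.$$
Therefore
$$|x_{n+1}|+4\Gamma|z_{n+1}|\le|y_{n+1}|+5\Gamma|z_{n+1}|\le\tfrac12\big(|x_n|+4\Gamma|z_n|\big).\qquad∎$$

**Lemma 3.8.** *Let Assumption 3.4 hold, and let $P(t)$ be the projection onto $\mathbb R\varphi(t)$ along $F(t)$. Then $\inf_{0\le t-s\le T}\rho(t,s)>0$ for each $T$, and there is $N\ge1$ with*
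$$\|P(s)\|\le N,\qquad \|U(t,s)(1-P(s))\|\le Ne^{-\beta(t-s)}\rho(t,s).$$
*In particular, $\rho(t,s)\le\|U(t,s)\|\le2N\rho(t,s)$, and $\omega$ is finite.*

*Proof.* Fix a two-dimensional subspace of $V$. For each $s$ it contains a unit vector $v\in F(s)$. By the equation and (3.1), for $t-s\le1$,
$$|(U(t,s)v-v,v)|\le c\int_s^t|U(\sigma,s)v|_V\,d\sigma\le c'(t-s)^{1/2}.$$
Hence $L\rho(t,s)\ge|U(t,s)v|\ge\frac12$ for small $t-s$, uniformly in $s$. Since $\rho(t,s)=\rho(t,\sigma)\rho(\sigma,s)$, the first claim follows, and so does $\omega>-\infty$.

Now fix $h$ with $Le^{-\beta h}\le\frac12$. For any $v\in H$,
$$e^{\omega_0h}|v|\ge|U(s+h,s)v|\ge\rho(s+h,s)\Big(|P(s)v|-\tfrac12|v-P(s)v|\Big)\ge\tfrac12\rho(s+h,s)\big(|P(s)v|-|v|\big).$$
So the projections are uniformly bounded. The remaining estimates follow from Assumption 3.4. ∎

The key lemma bounds $\Lambda$ from both sides.

**Lemma 3.9.** *Let $\eta\le1/8$, let $\varepsilon\ne0$ be constant, and put $\kappa=5(1+|\varepsilon|)\eta$.*

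*(i) If $N_\alpha<\infty$, then*
$$\Lambda(\varepsilon)\le\max_{T-D\le\ell\le T}\ell^{-1}\log\big(|\varepsilon|e^{\alpha\ell}+N_\alpha\kappa\big).$$

*(ii) Let Assumption 3.4 hold, and put*
$$\rho_T=\inf_{T-D\le t-s\le T}\rho(t,s),\qquad \xi=\frac{2N\kappa}{|\varepsilon|\rho_T}.$$
*If $2\xi\le1-e^{-\beta(T-D)}$, then*
$$\Lambda(\varepsilon)\ge\omega+\theta,\qquad \theta:=\min_{T-D\le\ell\le T}\ell^{-1}\log\big((1-\xi)|\varepsilon|\big).$$

*Proof.* Introduce
$$\chi_n=z_n+\varepsilon x_n=(1+\varepsilon)x_n-y_n .$$
Since $\varepsilon\ne0$, the map $(y_n,x_n)\mapsto(\chi_n,z_n)$ is an isomorphism. For constant $\varepsilon$, Duhamel's formula gives
$$y_{n+1}=U_n\big(y_n-(1+\varepsilon)x_n\big)+(1+\varepsilon)y_n^*(t_{n+1}). \tag{3.7}$$
Inserting this into $\chi_{n+1}=\varepsilon y_{n+1}+(1+\varepsilon)z_{n+1}$, we find
$$\chi_{n+1}=-\varepsilon U_n\chi_n+f_n,\qquad f_n=(1+\varepsilon)\big(\varepsilon y_n^*(t_{n+1})+z_{n+1}\big). \tag{3.8}$$
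As $|\varepsilon x_n|\le|\chi_n|+|z_n|$, the bounds (3.4) and (3.5) yield
$$|f_n|+|z_{n+1}|\le\kappa\big(|\chi_n|+|z_n|\big). \tag{3.9}$$

(i) The norms $|v|_s=\sup_{t\ge s}e^{-\alpha(t-s)}|U(t,s)v|$ satisfy
$$|v|\le|v|_s\le N_\alpha|v|,\qquad |U(t,s)v|_t\le e^{\alpha(t-s)}|v|_s.$$
By (3.8) and (3.9),
$$|\chi_{n+1}|_{t_{n+1}}+|z_{n+1}|\le\big(|\varepsilon|e^{\alpha\ell_n}+N_\alpha\kappa\big)\big(|\chi_n|_{t_n}+|z_n|\big).$$
Iterating proves (i).

(ii) Define the seminorms
$$[v]_s=\sup_{t\ge s}\ e^{\beta(t-s)}\rho(t,s)^{-1}|U(t,s)(1-P(s))v|.$$
Since $P(t)U(t,s)=U(t,s)P(s)$, Lemma 3.8 gives
$$|(1-P(s))v|\le[v]_s\le N|v|,\qquad [U(t,s)v]_t\le e^{-\beta(t-s)}\rho(t,s)[v]_s.$$
Put
$$p_n=|P(t_n)\chi_n|,\qquad q_n=[\chi_n]_{t_n}+|z_n|,\qquad m_n=|\varepsilon|\rho(t_{n+1},t_n).$$
Suppose that $q_n\le p_n$. Then $|\chi_n|+|z_n|\le2p_n$, and (3.9) gives $N(|f_n|+|z_{n+1}|)\le\xi m_np_n$. By (3.8),
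$$p_{n+1}\ge(1-\xi)m_np_n,\qquad q_{n+1}\le\big(e^{-\beta(T-D)}+\xi\big)m_np_n\le p_{n+1}.$$
The cone $q_n\le p_n$ is thus invariant, whichever times the algorithm selects.

Start at any time $s$ with $y(s)=\widehat y(s)=\varphi(s)$. Then $q_0=0<p_0$, and
$$p_n\ge\big((1-\xi)|\varepsilon|\big)^n\rho(t_n,s)\,p_0\ge e^{\theta(t_n-s)}\rho(t_n,s)\,p_0. \tag{3.10}$$
If $\alpha>\Lambda(\varepsilon)$, we also have $p_n\le ce^{\alpha(t_n-s)}p_0$, with $c$ independent of $s$ and $n$. Hence
$$\|U(t_n,s)\|\le2Nc\,e^{(\alpha-\theta)(t_n-s)}.$$
Because $\ell_n\le T$, (3.1) extends this bound to all $t\ge s$, with another constant. Therefore $\omega\le\alpha-\theta$. ∎

### 3.3. Main result

**Theorem 3.10.** *Let Assumption 3.4 hold, fix $T\ge\tau>0$, and take a rapid sequence of designs. For every constant $\varepsilon\ne0$, the closed-loop growth rates satisfy*
$$\lim_{k\to\infty}\Lambda_k(\varepsilon)=\omega+T^{-1}\log|\varepsilon|.$$
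*Moreover, for each $\delta\in(0,1)$ and all large $k$:*

- *every constant error with $|\varepsilon|\le(1-\delta)e^{-\omega T}$ is tolerated;*
- *every constant error with $|\varepsilon|\ge(1+\delta)e^{-\omega T}$ has $\Lambda_k(\varepsilon)>0$.*

*Proof.* We have $D_k\to0$ and $\eta_k\to0$. The constants $N_\alpha$, $N$, $\beta$ do not depend on the design, and $\rho_T$ is bounded below by Lemma 3.8. Hence $\kappa\to0$ uniformly for bounded $\varepsilon$, and $\xi\to0$ uniformly for $|\varepsilon|$ bounded away from zero.

For every $\alpha>\omega$, Lemma 3.9 now gives
$$\omega+T^{-1}\log|\varepsilon|\le\liminf_k\Lambda_k(\varepsilon)\le\limsup_k\Lambda_k(\varepsilon)\le\alpha+T^{-1}\log|\varepsilon|.$$
This proves the limit.

For the first item, choose $\alpha>\omega$ with $(1-\delta)e^{(\alpha-\omega)T}<1$. For large $k$, the bound in Lemma 3.9(i) is negative for all $0<|\varepsilon|\le(1-\delta)e^{-\omega T}$. Lemma 3.7 covers $\varepsilon=0$.

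For the second item, when $k$ is large we have
$$(1-\xi)|\varepsilon|e^{\omega\ell}\ge(1-\xi)(1+\delta)e^{-|\omega|D_k}>1$$
for all the errors concerned and all $\ell\in[T-D_k,T]$. Lemma 3.9(ii) applies. ∎

### 3.4. Long prediction horizons

We now fix the design, so that $C$, $\mu$ and $D$ do not depend on $T$. Let $r(T)$ be the supremum of the $r$ such that every measurable $\varepsilon$ with $\|\varepsilon\|_\infty\le r$ is tolerated.

**Theorem 3.11.** *Fix a design and $\tau>0$, and suppose that $\omega>0$.*

*(i) If $\eta\le1/8$, then*
$$\frac1{8C\Gamma(T)}\le r(T)\le e^{-\omega(T-D)}.$$
*In particular, $T^{-1}\log r(T)\to-\omega$ as $T\to\infty$.*

*(ii) Suppose also that Assumption 3.4 holds and that $A_{\rm rc}$ is time-periodic. For each $\delta\in(0,1)$ and all large $T$, constant errors with $|\varepsilon|\le(1-\delta)e^{-\omega T}$ are tolerated, and those with $|\varepsilon|\ge(1+\delta)e^{-\omega(T-D)}$ have $\Lambda(\varepsilon)>0$. For each fixed $\varepsilon\ne0$, we have $\Lambda(\varepsilon)\to\omega$ as $T\to\infty$.*

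*Proof.* (i) The lower bound is Lemma 3.7. For the upper bound, let $e^{-\omega(T-D)}<r\le1$. Fix $s<s'$ and unit vectors $v,p\in H$ with $(U(s',s)v,p)=|U(s',s)v|$. Start from $y(s)=v$ and $\widehat y(s)=0$, and put
$$\psi(t)=(U(s',t)y(t),p).$$
Suppose that $\varepsilon$ has been chosen up to $t_n<s'$, and let $t'=\min\{t_{n+1},s'\}$. If $\varepsilon=\varepsilon_n$ on $(t_n,t')$, then
$$\psi(t')=\psi(t_n)+(1+\varepsilon_n)d_n,\qquad d_n=\int_{t_n}^{t'}(U(s',\sigma)Bu_n^*(\sigma),p)\,d\sigma.$$
Neither $t'$ nor $d_n$ depends on $\varepsilon_n$. So one of the choices $\varepsilon_n=\pm r$ gives
$$|\psi(t')|=|\psi(t_n)+d_n|+r|d_n|\ge r|\psi(t_n)|.$$
By Lemma 3.6, these successive choices lead to
$$|y(s')|\ge r^{1+(s'-s)/(T-D)}|U(s',s)v|.$$

By (3.1), $\omega$ is unchanged if the initial times are restricted to a half-line. We can therefore choose disjoint intervals $[s_j,s_j']$ and unit vectors $v_j$ with
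$$|U(s_j',s_j)v_j|\ge j\,e^{(\omega-1/j)(s_j'-s_j)}.$$
Perform the construction on each interval, and put $\varepsilon=0$ elsewhere. This single function satisfies $\|\varepsilon\|_\infty\le r$ and
$$\Lambda(\varepsilon)\ge\omega+(T-D)^{-1}\log r>0.$$
This proves the upper bound. The limit follows because $\Gamma(T)\le N_\alpha e^{\alpha T}$ for every $\alpha>\omega$.

(ii) Let $h$ be the period and $g_j=\log\|U(jh,0)\|$. By periodicity and Lemma 3.8,
$$g_i+g_j-2\log(2N)\le g_{i+j}\le g_i+g_j.$$
By Fekete's lemma, $g_j$ differs from a linear function of $j$ by a bounded amount. By Lemma 3.8 the same holds for $\log\rho(t,0)$ as a function of $t$, and the slope must be $\omega$. Thus
$$c^{-1}e^{\omega(t-s)}\le\rho(t,s)\le\|U(t,s)\|\le c\,e^{\omega(t-s)}.$$
We may therefore use Lemma 3.9(i) with $\alpha=\omega$. Moreover, if $|\varepsilon|\ge e^{-\omega(T-D)}$, then $|\varepsilon|\rho_T\ge c^{-1}\max\{1,|\varepsilon|\}$, and so $\xi\le20Nc\eta$. Since $\eta\to0$, the two bounds of Lemma 3.9 give all the claims. ∎

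For the destabilizing errors in (ii), inequality (3.10) exhibits an exponentially growing trajectory whose initial estimate is exact.

### 3.5. Stability of the compensator

We next disconnect the plant and feed an arbitrary signal $w$ into (2.1).

**Theorem 3.12.** *For every design there is a constant $c$, independent of $T$ and $\tau$, such that whenever $\eta\le1/8$,*
$$|x_{n+1}|\le\tfrac14|x_n|+c\|w\|_{L^2(t_n,t_{n+1})},\qquad \|\widehat y\|_{L^2(s,\infty)}+\|u\|_{L^2(s,\infty)}\le c\big(|\widehat y(s)|+\|w\|_{L^2(s,\infty)}\big).$$

*Proof.* By (2.1),
$$x_{n+1}=Z(t_{n+1},t_n)x_n+\int_{t_n}^{t_{n+1}}Z(t_{n+1},\sigma)(Bu-\mathfrak Iw)(\sigma)\,d\sigma.$$
The first estimate follows from (3.4) and the Cauchy–Schwarz inequality. It bounds $\sum|x_n|^2$ by a multiple of $|\widehat y(s)|^2+\|w\|_{L^2}^2$. By Lemma 3.5, $\|u\|_{L^2}^2\le c_1\sum|x_n|^2$. The bound on $\widehat y$ then follows from the exponential decay of $Z$. ∎

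### 3.6. The best margin for a given holding time

A *linear compensator with holding time $T$* gives, for each starting time $s$ and each $n\ge0$, the $L^2$ input on $(s+nT,s+(n+1)T)$ as a linear function of the output on $(s,s+nT)$. It may use the coefficients of the plant at all times. An example is ORHC with $\tau=T$ and $\widehat y(s)=0$.

Another example is obtained from it by replacing step 1 with
$$x_0=\widehat y(s),\qquad x_{n+1}=(1+\vartheta)\,\widehat y(t_{n+1})+\vartheta\,U_nx_n. \tag{3.11}$$
This costs one more solution of the free equation per cycle.

**Theorem 3.13.** *Let $\omega>0$ and $T>0$.*

*(i) Suppose that a linear compensator with holding time $T$ gives $|y(t)|\le\varrho_\varepsilon|y(s)|$ for each constant $\varepsilon\in[-r,r]$, all starting times $s$, all initial states and all $t\ge s$. Then $r\le1/\cosh(\omega T)$.*

*(ii) Let $r<1/\cosh(\omega T)$. There is $\vartheta\in(0,1)$ such that, along any rapid sequence of designs, ORHC with $\tau=T$ and (3.11) eventually tolerates all constant $\varepsilon\in[-r,r]$.*

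*Proof.* Write $\gamma=1+\varepsilon$.

(i) We may assume $0<r<1$. The input vanishes on the first holding interval. By induction over these intervals, $y(t)$ is a polynomial in $\gamma$ of degree at most $(t-s)/T$. Its value at $\gamma=0$ is $U(t,s)y(s)$.

The Remez inequality [4, Sect. 5.1] states that a real polynomial $f$ of degree at most $n$ satisfies
$$\max_J|f|\le\cosh\Big(n\operatorname{arcosh}\big(2|J|/|\mathcal G|-1\big)\Big)\sup_{\mathcal G}|f|$$
for every compact interval $J$ and every subset $\mathcal G\subset J$ of positive measure.

Let $\mathcal G_j$ be the set of $\gamma\in[1-r,1+r]$ for which the assumed bound holds with constant $j$. These sets are closed and increase to the whole interval. For large $j$, apply the inequality with $J=[0,1+r]$ to $f(\gamma)=(y(t),p)$, where $|p|=1$. We get
$$\|U(t,s)\|\le j\exp\Big(\frac{t-s}{T}\operatorname{arcosh}\big(2(1+r)/|\mathcal G_j|-1\big)\Big).$$
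This bounds $\omega$ for each such $j$. Letting $j\to\infty$ gives $\omega T\le\operatorname{arcosh}(1/r)$.

(ii) Choose $\omega<\alpha'<\alpha$ with $r\cosh(\alpha T)<1$, and put $\vartheta=e^{-2\alpha T}$. Relations (3.4), (3.5) and (3.7) do not depend on how $x_n$ is chosen. For $X_n=(y_n,x_n)$, together with (3.11) they give
$$X_{n+1}=RU_nX_n+f_n,\qquad R=\begin{pmatrix}1&-\gamma\\1+\vartheta&\vartheta-(1+\vartheta)\gamma\end{pmatrix},\qquad |f_n|+|z_{n+1}|\le c\eta\big(|X_n|+|z_n|\big).$$
Here $U_n$ acts componentwise and $c$ is an absolute constant.

The matrix $R$ has determinant $\vartheta$ and trace $-(1+\vartheta)\varepsilon$. Since $(1+\vartheta)r<2\sqrt\vartheta$, its eigenvalues have modulus $e^{-\alpha T}$ and are uniformly separated for $|\varepsilon|\le r$. Hence $\|R^j\|\le c'e^{-\alpha Tj}$. The norms
$$|X|_n=\sup_{j\ge0}\ e^{(\alpha-\alpha')Tj}\,|R^jU(t_{n+j},t_n)X|$$
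therefore lie between $|X|$ and $c'N_{\alpha'}|X|$, and
$$|X_{n+1}|_{n+1}+|z_{n+1}|\le\big(e^{-(\alpha-\alpha')T}+cc'N_{\alpha'}\eta\big)\big(|X_n|_n+|z_n|\big).$$
Along a rapid sequence this factor is eventually less than one. ∎

## 4. Examples of application

Let $\Omega\subset\mathbb R^d$ be a bounded rectangular box and $H=L^2(\Omega)$. Consider
$$\partial_ty-\nu\Delta y+ay+b\cdot\nabla y=(1+\varepsilon)Bu, \tag{4.1}$$
under homogeneous Dirichlet or Neumann conditions. Here $\nu>0$, and $a$ and $b$ are bounded measurable functions of $(x,t)$. Assumption 3.1 holds with $A=-\nu\Delta+1$.

Assumption 3.4 is the exponential separation theorem for bounded measurable coefficients on Lipschitz domains, proved in [11] for Dirichlet conditions and in [10] for Neumann conditions. Extend $a$ and $b$ by zero to $t<0$. The theorem gives positive solutions $\varphi$ and $\varphi^*$ of the free equation and of its adjoint, defined for all times, such that Assumption 3.4 holds with $F(t)=\{\varphi^*(t)\}^\perp$.

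It remains to find rapid sequences of designs. We use the following criterion.

**Lemma 4.1.** *Let $\mu\ge1$, and let $Q\in\mathcal L(H)$ satisfy $|Qv|\ge|v|$. Suppose that from every state $v$ at every time $s$, some input for the nominal system achieves*
$$\int_s^\infty\big(|Qy|^2+|u|^2\big)\,dt\le\frac{|Qv|^2}{4\mu}.$$
*Then the last two inequalities in (3.2) hold with $C=(3+2\omega_0)(1+\|B\|)\|Q\|$.*

*Proof.* Let $E$ be as in (3.3), and let $h=-\dot E=|Qy^*|^2+|u^*|^2$. By optimality, $h\ge4\mu E$, so $E(t)\le e^{-4\mu(t-s)}E(s)$. Integration by parts gives
$$\int_s^{s+T}e^{3\mu(t-s)}h\,dt=E(s)+3\mu\int_s^{s+T}e^{3\mu(t-s)}E\,dt\le4E(s)\le\mu^{-1}\|Q\|^2|v|^2.$$
The bound on $Bu^*$ follows by the Cauchy–Schwarz inequality. The bound on $y^*$ follows by integrating
$$\frac{d}{dt}\Big(e^{2\mu(t-s)}|y^*|^2\Big)\le\mu\,(2+2\omega_0+\|B\|)\,e^{2\mu(t-s)}h,$$
which is a consequence of (3.1). ∎

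### 4.1. Chessboards of actuators and sensors

We use arrangements of the kind in [1, Sect. 4.1]. Fix a finite pattern of disjoint boxes in $\Omega$, each marked as an actuator or a sensor, with at least one of each. Divide $\Omega$ into $m^d$ copies of itself scaled by $1/m$, and place the rescaled pattern in each.

The operator $B$ forms linear combinations of the indicator functions of the actuator boxes, and $\mathcal Z$ lists the integrals over the sensor boxes. Let $P_{\mathcal U}$ and $P_{\mathcal W}$ be the orthogonal projections onto the spans of the actuator and sensor indicators. Choose $\mathfrak I$ and $Q$ by
$$\mathfrak I\mathcal Z=-m^2P_{\mathcal W},\qquad Q=m^{2+d/2}\,\mathbf 1.$$
This is the injection of [1, Sect. 4.2], with gain $m^2$.

**Theorem 4.2.** *For all bounded $a$ and $b$, these operators are designs for large $m$ and form a rapid sequence. Consequently, for every $T\ge\tau>0$, the set of tolerated constant errors converges to $(-e^{-\omega T},e^{-\omega T})$ as $m\to\infty$, in the sense of Theorem 3.10.*

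*Proof.* Constants below are independent of $m$. The Poincaré inequality on the reference box, rescaled and summed over the copies, gives
$$m^2|v|^2\le c\big(|\nabla v|^2+m^2|Pv|^2\big),\qquad P\in\{P_{\mathcal U},P_{\mathcal W}\}.$$
With (3.1), this yields $\langle(\mathcal A-m^2P)v,v\rangle\le-c'm^2|v|^2$ for large $m$. In particular, $\|Z(t,s)\|\le e^{-c'm^2(t-s)}$.

The feedback $Bu=-m^2P_{\mathcal U}y$ gives the same decay for the nominal state. Taking $G=-(\omega_0+1)Q^{-1}$, we see that we have a design. This feedback also satisfies $|u|\le cm^{d/2}|Bu|\le c|Qy|$, so its cost from $v$ is at most $c''m^{-2}|Qv|^2$.

Lemma 4.1 now gives decay constants with $\mu$ a fixed multiple of $m^2$ and $C=O(m^{2+d/2})$. Hence $D=O(m^{-2}\log m)\to0$. ∎

### 4.2. One actuator and one sensor

Take $\Omega=(0,\pi)$ with Neumann conditions, let $l=\pi\sqrt2/8$, and consider
$$\partial_ty=\partial_x^2y+2y+(1+\varepsilon)u(t)1_{(0,l)},\qquad w=\int_l^{2l}y\,dx. \tag{4.2}$$
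Here $\omega=2$. The nominal transfer function is
$$g(\lambda)=\sum_{j\ge0}\frac{\mathsf b_j\mathsf c_j}{\lambda-2+j^2},$$
where $\mathsf b_j$ and $\mathsf c_j$ are the coefficients of $1_{(0,l)}$ and $1_{(l,2l)}$ in the orthonormal cosine basis.

A *linear time-invariant compensator* is given by a transfer function $\mathsf k$ that is meromorphic in $\mathbb C_+=\{\operatorname{Re}\lambda>0\}$ and real on the real axis. It is *stable* if $\mathsf k\in H^\infty(\mathbb C_+)$. It *stabilizes* (4.2) if
$$\mathsf S_\varepsilon=\big(1-(1+\varepsilon)g\mathsf k\big)^{-1},\qquad g\mathsf S_\varepsilon,\qquad \mathsf k\mathsf S_\varepsilon$$
all belong to $H^\infty(\mathbb C_+)$.

**Theorem 4.3.** *Consider (4.2).*

*(i) For every $r<1$ there are $T>0$ and time-independent $Q$ and $\mathfrak I$ such that, for any $\tau\in(0,T]$, ORHC tolerates all constant $|\varepsilon|\le r$ and is stable in the sense of Theorem 3.12.*

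*(ii) No stable linear time-invariant compensator stabilizes (4.2) with $\varepsilon=0$. If a linear time-invariant compensator, stable or not, stabilizes (4.2) for all $|\varepsilon|\le r$, then $r\le1/3$.*

*Proof.* (i) For $j\ge1$, up to the factor $\sqrt{2/\pi}$,
$$\mathsf b_j=j^{-1}\sin(jl),\qquad \mathsf c_j=2j^{-1}\cos(3jl/2)\sin(jl/2).$$
Since $l/\pi$ is a quadratic irrational, $|\sin(nl/2)|\ge c/n$ for all $n\ge1$. Using $|\cos x|\ge\frac12|\sin2x|$, we find $|\mathsf b_j|,|\mathsf c_j|\ge c(1+j)^{-3}$ for all $j\ge0$.

For every $\delta>0$, the family $(e^{-j^2t})_{j\ge0}$ has a biorthogonal family in $L^2(0,\delta)$ with norms $e^{o(j^2)}$; see [7]. By the moment method, $(\mathcal A,B)$ and $(\mathcal A,\mathcal Z^*)$ are therefore null controllable in every positive time.

For $\mu\ge1$, let $(\Pi v,v)$ be the minimum of $\int_0^\infty e^{4\mu t}(|y|^2+|u|^2)\,dt$ for the nominal system started at $v$. Null controllability gives $\|\Pi\|\le c_\delta e^{4\mu\delta}$ for every $\delta>0$. Thus $\log(1+\|\Pi\|)=o(\mu)$.

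By linear-quadratic theory [21, Part IV], the minimizer is the feedback $u=-B^*\Pi y$. Put $Q=(1+4\mu\Pi)^{1/2}$. Differentiating the remaining cost $e^{4\mu t}(\Pi y,y)$ along this feedback gives
$$\frac{d}{dt}(\Pi y,y)=-|Qy|^2-|u|^2.$$
Since $(\Pi v,v)\le|Qv|^2/(4\mu)$, Lemma 4.1 applies, with $\log C=o(\mu)$. Differentiating $e^{4\mu t}|y|^2$ and using (3.1) also gives
$$\|e^{t(\mathcal A-BB^*\Pi)}\|^2\le\big(1+(4\mu+2\omega_0+\|B\|)\|\Pi\|\big)e^{-4\mu t}.$$

Let $\Sigma$ be the analogue of $\Pi$ for $(\mathcal A,\mathcal Z^*)$, and put $\mathfrak I=-\Sigma\mathcal Z^*$. As $\mathcal A$ is self-adjoint, taking adjoints in the analogous estimate gives $\|Z(t,s)\|\le e^{o(\mu)}e^{-\mu(t-s)}$. With $G=-(\omega_0+1)Q^{-1}$ we have designs, and they form a rapid sequence as $\mu\to\infty$.

Choose $T$ with $e^{-2T}>r$ and apply Theorems 3.10 and 3.12, whose estimates do not involve $\tau$.

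(ii) We use the classical arguments of [20] and [16]. Since $2l<\pi/2$, both $\mathsf b_0\mathsf c_0$ and $\mathsf b_1\mathsf c_1$ are positive. Thus $g$ has simple poles at $1$ and $2$ and a zero $\zeta\in(1,2)$. Stabilization for $\varepsilon=0$ forces
$$\mathsf S_0(1)=\mathsf S_0(2)=0,\qquad \mathsf S_0(\zeta)=1.$$

Suppose that $\mathsf k$ is stable. Then $1-g\mathsf k$ is continuous and nonzero on $[\zeta,2)\cup(2,\infty)$. It equals $1$ at $\zeta$ and tends to $1$ at $+\infty$, so it is positive on both intervals. But it has a simple pole at $2$, where it must change sign. This is a contradiction.

For the second claim we may assume $0<r<1$. Put $\Theta=\mathsf S_0-1$, so that $\mathsf S_\varepsilon=\mathsf S_0/(1-\varepsilon\Theta)$. At a point where $\varepsilon\Theta=1$ with $|\varepsilon|\le r$, we would have $\mathsf S_0=1+1/\varepsilon\ne0$, and $\mathsf S_\varepsilon$ would have a pole. Hence $r\Theta$ omits $(-\infty,-1]\cup[1,\infty)$, and
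$$\Phi=\Big(\frac{1-r\Theta}{1+r\Theta}\Big)^{1/2}$$
maps $\mathbb C_+$ holomorphically into itself. We have $\Phi(\zeta)=1$ and $\Phi(1)=\Phi(2)=\sqrt{(1+r)/(1-r)}$. The Schwarz–Pick lemma gives $\Phi(1)\le\zeta$ and $\Phi(2)\le2/\zeta$. Multiplying, we get $(1+r)/(1-r)\le2$, that is, $r\le1/3$. ∎

## 5. Conclusions

The minimal-norm rule uses each computed input until a bounded time before the end of its horizon. This makes the compensator stable and lets the observer recover from a gain error. It also leaves the plant without feedback for almost a whole horizon, which produces the factor $e^{-\omega T}$.

### 5.1. On the choice of the prediction horizon

The loss of robustness in Theorem 3.11 comes from the search interval in step 3. Suppose that the optimal control problems are solved with a horizon $T'\ge T$, while the minimizer is still sought in $[t_n+\tau,t_n+T]$. Since (3.2) holds for every horizon, Lemma 3.6 and all its consequences remain valid, with constants independent of $T'$. One can therefore increase the prediction horizon freely and keep the margin of Lemma 3.7, by fixing a search interval with $\eta\le1/8$.

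### 5.2. On the remaining questions

For a fixed design, Theorem 3.11(ii) locates the threshold for constant errors only up to the factor $e^{\omega D}$, and only for periodic coefficients. Along rapid sequences the observer and control gains may be large, and we have not estimated the resulting sensitivity to measurement noise. Gain errors that differ between actuators are not treated. The identity (3.7) fails for them, so the exact margin may be different.
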